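# Sharp stability rates for fully random mixed-integer two-stage stochastic programs with heavy-tailed densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed-integer two-stage stochastic programs with fixed rational recourse matrix, compact first-stage set, and random costs, technology matrix and right-hand sides are studied under relatively complete recourse and dual feasibility. The reference distribution has a bounded density whose local suprema have tails of order $p>2$. Its perturbations are arbitrary distributions with finite second moments, and they are measured in the metric $\zeta_{2,\mathrm{ph}_k}$ of Römisch and Vigerske. For sufficiently large $k$ the worst-case modulus of continuity of the optimal value is determined up to constant factors. Its Hölder exponent exceeds $2/3$ in every dimension. The matching lower bound holds for an explicit pure integer program with Student distributed data.

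**Key words** Stochastic programming – mixed-integer recourse – stability – probability metric – heavy tails – lower bound

## 1 Introduction

Prices and demands in planning models with integer recourse are often described by densities with heavy tails. For computations such a density is replaced by another distribution, usually a discrete one. Stability estimates bound the resulting error by a power of a probability metric. We ask which power is the right one.

The programs in question are

$$\min\Big\{\int_\Xi f_0(x,\xi)P(d\xi):x\in X\Big\},\qquad f_0(x,\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-T(\xi)x),\tag{1}$$

where $X\subseteq\mathbb R^m$ is nonempty and compact, $\Xi\subseteq\mathbb R^s$ is a polyhedron, $q,h,T$ are affine, and

$$\Phi(u,t):=\inf\{\langle u,(y,\bar y)\rangle:Wy+\bar W\bar y\le t,\ y\in\mathbb Z^{\hat m},\ \bar y\in\mathbb R^{\bar m}\}\qquad(t\in\mathbb R^r).\tag{2}$$

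We write $v(P)$ for the optimal value of (1), $S(P)$ for its solution set, and $\mathcal P_2(\Xi)$ for the probability measures on $\Xi$ with finite second moments. Norms are Euclidean unless indicated otherwise.

Let $\mathcal F_2(\Xi)$ consist of the functions $f$ with $|f(\xi)|\le\max\{1,\|\xi\|^2\}$ and $|f(\xi)-f(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}\|\xi-\xi'\|$ on $\Xi$. Römisch and Vigerske [12] work with the metric

$$\zeta_{2,\mathrm{ph}_k}(P,Q):=\sup\Big\{\Big|\int_Bf\,d(P-Q)\Big|:f\in\mathcal F_2(\Xi),\ B\in\mathcal B_{\mathrm{ph}_k}(\Xi)\Big\}.$$

For us, $\mathcal B_{\mathrm{ph}_k}(\Xi)$ is the class of intersections of $\Xi$ with at most $k$ closed halfspaces. Counting faces instead, as in [12], only changes the value of $k$. Under conditions (B1)–(B3) of Section 3, and if $P$ has a finite moment of order $p>2$, they prove for some $k$ that

$$|v(P)-v(Q)|\le L\,\zeta_{2,\mathrm{ph}_k}(P,Q)^{\frac{p-2}{p+r-1}}\qquad(Q\in\mathcal P_2(\Xi)).\tag{3}$$

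This extends results for deterministic costs [9,11,13]. Estimates in other distances can be found in [4,8], and applications to scenario reduction in [7]. The exponent in (3) tends to zero as the number $r$ of constraints grows. We know of no published lower bound for this metric.

The purpose of this paper is to show that the loss with the dimension stops if $P$ has a density satisfying the tail condition (D) of Section 3, and to find the exact rate. Let $d\ge1$ be an integer with $d\le\min\{r,s\}$ that bounds the rank of the linear part of $\xi\mapsto h(\xi)-T(\xi)x$ for all $x\in X$. Put

$$j:=\max\Big\{i\in\{0,\dots,d-1\}:\frac{i(i-1)}2\le p-1\Big\},\qquad\gamma:=1-\frac{2j}{2(p-1)+j(j+3)},\tag{4}$$

$$\omega_{p,d}(\varepsilon):=\begin{cases}\big(\varepsilon\log\frac1\varepsilon\big)^{\gamma}&\text{if }d=1\text{ or }p=1+\frac{j(j-1)}2,\\[2pt] \varepsilon^\gamma&\text{otherwise.}\end{cases}\tag{5}$$

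Under (B1)–(B3) and (D), and for $k\ge3d$, a perturbation of size $\varepsilon$ changes the optimal value by $O(\omega_{p,d}(\varepsilon))$ (Theorem 1). For every $p>2$, $d$ and $k$, this order is attained by an explicit program (Theorem 2).

For $j\ge1$ we have $(1-\gamma)^{-1}=\frac{p-1}j+\frac{j+3}2$. Hence, for all $d$,

$$\gamma>\frac23\qquad\text{and}\qquad\gamma\ge1-\frac1{\frac32+\sqrt{2(p-1)}}.$$

For example, if $d\ge4$, the rates for $p=3,4,5$ are $\varepsilon^{5/7}$, $(\varepsilon\log\frac1\varepsilon)^{3/4}$ and $\varepsilon^{10/13}$. The constants in our estimates may depend on the dimensions.

Section 2 provides the required properties of $\Phi$. Section 3 contains the upper bound. Its proof removes a neighborhood of the discontinuities whose width depends on their codimension. In Section 4 the same widths determine oscillating perturbations, which are constructed in the appendix.

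## 2 The integrality gap of mixed-integer linear programs

Let $W$ and $\bar W$ be rational. Denote by $Y(t)$ the set of integer parts $y$ of feasible points of (2), and put

$$\mathcal T:=\{t:Y(t)\ne\emptyset\},\qquad\mathcal U:=\{(W,\bar W)^\top z:z\in\mathbb R^r_-\}.$$

Let $\Phi_0$ be the value function of the linear relaxation of (2). Both $\Phi$ and $\Phi_0$ are finite on $\mathcal U\times\mathcal T$. Part (i) below is [12, Proposition 1(i)], applied with and without integer variables. Part (ii) is the proximity theorem of [3,5], see [12, Lemma 4].

**Lemma 1** *There is a constant $C$ such that the following holds for $u,u'\in\mathcal U$ and $t,t'\in\mathcal T$.*

*(i) If $Y(t)=Y(t')$, then*

$$|\Phi(u,t)-\Phi(u',t')|\le C\big(\max\{\|u\|,\|u'\|\}\|t-t'\|+\max\{1,\|t\|,\|t'\|\}\|u-u'\|\big).$$

*The function $\Phi_0$ satisfies this estimate for all $t,t'\in\mathcal T$.*

*(ii) Every solution of the linear relaxation lies within distance $C$ of a solution of (2).*

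Separating $\Phi_0$ from $\Phi$ is familiar from convex approximations of integer recourse [10], whose errors scale linearly in the costs [2]. We need the following form of this idea.

**Proposition 1** *Let $G:=\Phi-\Phi_0$. There are $a_1,\dots,a_\nu\in\mathbb R^r$ and $C>0$ such that on $\mathcal U\times\mathcal T$ we have $|G(u,t)|\le C\|u\|$, and*

$$|G(u,t)-G(u',t')|\le C\big(\|u-u'\|+\|u'\|\,\|t-t'\|\big)$$

*whenever $\lfloor\langle a_l,t\rangle\rfloor=\lfloor\langle a_l,t'\rangle\rfloor$ for $l=1,\dots,\nu$.*

*Proof* Put $u_\lambda:=u+\lambda(u'-u)$. The functions $\lambda\mapsto\Phi(u_\lambda,t)$ and $\lambda\mapsto\Phi_0(u_\lambda,t)$ are Lipschitz on $[0,1]$. Where they are differentiable, each derivative is the scalar product of $u'-u$ with an arbitrary solution of the respective program. Lemma 1(ii) therefore gives $|G(u,t)-G(u',t)|\le C\|u-u'\|$. Since $G(0,t)=0$, the first assertion follows.

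Choose rational generators $a_l$ of the cone $\{a\ge0:\bar W^\top a=0\}$, scaled so that $W^\top a_l$ is integral. By Farkas' lemma, an integer vector $y$ belongs to $Y(t)$ if and only if $\langle W^\top a_l,y\rangle\le\lfloor\langle a_l,t\rangle\rfloor$ for all $l$. Thus the hypothesis implies $Y(t)=Y(t')$, and Lemma 1(i) bounds $|G(u',t)-G(u',t')|$. $\square$

To describe the jumps of $G$, consider a finite family of affine functions $\ell_\alpha$, $\alpha\in J$, on $\mathbb R^s$. Set

$$H_\alpha:=\mathbb 1_{\{\ell_\alpha\ge0\}},\qquad H_J:=\prod_{\alpha\in J}H_\alpha,\qquad A_J:=\{\xi:\ell_\alpha(\xi)=0\text{ for all }\alpha\in J\}.$$

We call $(H_\alpha(\xi))_{\alpha\in J}$ the *pattern* of $\xi$. We call $J$ *independent* if the gradients of the $\ell_\alpha$ are linearly independent. The next lemma is a local version of the relations of Varchenko and Gelfand [14].

**Lemma 2** *(i) If some pattern does not occur on a set $V$, then on $V$ the function $H_J$ is a linear combination of the $H_{J'}$, $J'\subsetneq J$, with coefficients in $\{0,\pm1\}$.*

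*(ii) If all patterns occur on a compact convex set $U$, then $J$ is independent and $A_J\cap U\ne\emptyset$.*

*Proof* If the pattern $\sigma$ does not occur, then $\prod_\alpha(H_\alpha-1+\sigma_\alpha)=0$ on $V$. Expanding the product gives (i).

For (ii), let $0\ne b\in\mathbb R^J$. The function $\sum_\alpha b_\alpha\ell_\alpha$ is nonnegative at a point with pattern $(\mathbb 1_{b_\alpha>0})_\alpha$ and nonpositive at a point with pattern $(\mathbb 1_{b_\alpha<0})_\alpha$. At least one of these two values is nonzero. So the function is not constant, which proves independence. It also follows that $0$ cannot be strictly separated from the compact convex set $\{(\ell_\alpha(\xi))_\alpha:\xi\in U\}$. Hence this set contains $0$. $\square$

## 3 Quantitative stability for distributions with a density

We impose the structural conditions of [12] and one condition on $P$.

**(B1)** $W$ and $\bar W$ are rational.

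**(B2)** $h(\xi)-T(\xi)x\in\mathcal T$ for all $(x,\xi)\in X\times\Xi$.

**(B3)** $q(\xi)\in\mathcal U$ for all $\xi\in\Xi$.

**(D)** $P$ is a probability measure on $\Xi$ with a Lebesgue density $\varrho$ on $\mathbb R^s$, and there are $p>2$ and $C_P>0$ such that

$$\sum_{z\in\mathbb Z^s,\ \|z\|\ge R}\ \sup_{z+[0,1]^s}\varrho\ \le\ C_P(1+R)^{-p}\qquad(R\ge0).$$

Condition (D) implies $P(\|\xi\|>R)=O(R^{-p})$, and hence $P\in\mathcal P_2(\Xi)$. It holds if $\varrho(\xi)=O((1+\|\xi\|)^{-s-p})$, and for independent components with densities $O((1+|\xi_l|)^{-1-p})$. It also holds if $P$ is the convolution of a bounded, compactly supported density with any distribution whose tails are $O(R^{-p})$.

Throughout this section we assume (B1)–(B3), $k\ge3d$, $P,Q\in\mathcal P_2(\Xi)$ and $\zeta_{2,\mathrm{ph}_k}(P,Q)\le\varepsilon$. The letter $C$ denotes constants depending only on the model and, where (D) is used, on $p$ and $C_P$.

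Fix $x\in X$, and put $t(\xi):=h(\xi)-T(\xi)x$ and $g(\xi):=G(q(\xi),t(\xi))$. Let $\pi$ be the orthogonal projection onto a $d$-dimensional subspace $E\subseteq\mathbb R^s$ such that $t(\xi)$ depends only on $\pi\xi$. We apply the notation of Lemma 2 to the functions

$$\ell_\alpha(\xi):=\langle a_l,t(\xi)\rangle-z,\qquad\alpha=(l,z)\in\{1,\dots,\nu\}\times\mathbb Z.$$

Since $X$ is bounded, at most $CR$ of them have a zero in $\{\|\xi\|\le3R\}$ for $R\ge1$. Likewise, at most $C(1+\operatorname{diam}\pi U)$ of them have a zero in a given set $U$.

**Lemma 3** *Let $R\ge1$, and let $U\subseteq\{\|\xi\|\le3R\}$ be compact and convex with $\operatorname{diam}\pi U\le1$. Then $g=\sum_Jg_{U,J}H_J$ on $U\cap\Xi$, where the sum extends over at most $C$ independent sets $J$ with $A_J\cap U\neq\emptyset$. Each coefficient $f=g_{U,J}$ is defined on $\mathbb R^s$ and satisfies*

$$|f(\xi)|\le CR,\qquad|f(\xi)-f(\xi')|\le C\big(\|\xi-\xi'\|+R\|\pi(\xi-\xi')\|\big).\tag{6}$$

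*Proof* The values $z_l=\lfloor\langle a_l,t(\xi)\rangle\rfloor$ divide $U\cap\Xi$ into at most $C$ cells. By Proposition 1, $g$ satisfies (6) on each cell. McShane's extension, followed by truncation, extends it from the cell to $\mathbb R^s$ with the same bounds. The indicator of the cell is $\prod_l(H_{(l,z_l)}-H_{(l,z_l+1)})$. Expand this product and apply Lemma 2(i) on $U$ as long as possible. Lemma 2(ii) applies to all terms that remain. $\square$

From now on $R$ ranges over $1,2,4,\dots$. Put $\Theta_R(\xi):=\min\{1,(2-\|\xi\|/R)_+\}$, $\vartheta_1:=\Theta_1$, and $\vartheta_R:=\Theta_R-\Theta_{R/2}$ for $R\ge2$. The functions $\vartheta_R$ form a partition of unity. They have Lipschitz constant $2/R$ and vanish outside the shells

$$Z_R:=\{\xi:R/2\le\max\{1,\|\xi\|\}\le2R\}.$$

Call $f$ *$(R,a)$-admissible* if it vanishes outside $Z_R$, is bounded by $aR^2$, and has Lipschitz constant $aR$. In this case $f\in4a\mathcal F_2(\Xi)$, so that

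$$\Big|\int_Bf\,d(P-Q)\Big|\le4a\varepsilon\qquad(B\in\mathcal B_{\mathrm{ph}_k}(\Xi)).\tag{7}$$

Each point lies in at most three shells. Therefore a finite sum of $(R,a)$-admissible functions with distinct $R$ belongs to $24a\mathcal F_2(\Xi)$.

We give two estimates for $I_R:=\int_\Xi\vartheta_Rg\,d(P-Q)$. The first is used for small $R$ and does not need (D).

**Proposition 2** *We have $|I_R|\le CR^{d-1}\varepsilon$.*

*Proof* Take a partition of unity on $E$ by tensor products of hat functions, supported in cubes of diameter $1$. Apply Lemma 3 to the preimages of these cubes under $\pi$, intersected with $\{\|\xi\|\le2R\}$, and collect terms. This gives

$$\vartheta_Rg=\vartheta_R\sum_Jf_JH_J\quad\text{on }\Xi,$$

where each $f_J$ satisfies (6). All $J$ are independent, so $|J|\le d$, and at most $CR^i$ of them have $i$ elements.

Let $|J|=d$. Write $\xi=(\tau,\xi'')\in E\times E^\perp$. Then $A_J=\{\tau=\tau_J\}$ for some $\tau_J\in E$, and $f_J$ vanishes unless $\|\tau-\tau_J\|\le1$. Using orthonormal coordinates in $E$, split

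$$f_J(\xi)=f_J(\tau_J,\xi'')\,(1-\|\tau-\tau_J\|_\infty)_++\tilde f_J(\xi).$$

By (6), $\vartheta_R(\xi)f_J(\tau_J,\xi'')$ is $(R,C/R)$-admissible. The factor $(1-\|\tau-\tau_J\|_\infty)_+H_J$ is an average of indicators of intersections of $3d$ halfspaces. By (7), the first terms of all these splittings contribute at most $CR^d\varepsilon/R$ to $|I_R|$.

The function $\tilde f_J$ has supremum norm and Lipschitz constant at most $CR$. It vanishes for $\tau=\tau_J$ and for $\|\tau-\tau_J\|>\sqrt d$. Choose unit vectors $u_\alpha\in E$, $\alpha\in J$, such that $\ell_{\alpha'}$ is constant along $u_\alpha$ for $\alpha'\in J\setminus\{\alpha\}$. As in Bang's lemma [1], choose their signs so that $e:=\sum_\alpha u_\alpha$ has maximal norm. From $\|e\|\ge\|e-2u_\alpha\|$ we get $\langle e,u_\alpha\rangle\ge1$. Hence $\langle e,y\rangle\ge\|y\|$ on the cone $\mathcal K$ generated by the $u_\alpha$.

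For $y\ne0$ the function $\eta(y):=\min\{1,\langle e,y\rangle_+/\|y\|\}$ thus equals $1$ on $\mathcal K$ and $0$ on $-\mathcal K$. It satisfies $|\eta(y)-\eta(y')|\le2d\|y-y'\|/\|y\|$. Since $|\tilde f_J(\xi)|\le CR\|\tau-\tau_J\|$, the functions

$$\eta(\tau-\tau_J)\tilde f_J\qquad\text{and}\qquad(1-\eta(\tau-\tau_J))\tilde f_J,$$

set to zero on $A_J$, have Lipschitz constant $CR$. They vanish for $\tau\in\tau_J-\mathcal K$ and for $\tau\in\tau_J+\mathcal K$, respectively. Each of these two sets contains all points having a certain pattern. By Lemma 2(i), $\tilde f_JH_J$ is therefore a combination of the $H_{J'}$, $J'\subsetneq J$. Its coefficients have supremum norm and Lipschitz constant at most $CR$ and vanish for $\|\tau-\tau_J\|>\sqrt d$.

Any $\tau$ is within distance $\sqrt d$ of $\tau_J$ for at most $C$ sets $J$. After collecting terms once more, we are left with at most $CR^{d-1}$ functions $H_{J'}$, $|J'|\le d-1$. Each is multiplied by an $(R,C)$-admissible function, and (7) completes the proof. $\square$

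The second estimate uses the density and treats several shells together. Put

$$e_i:=1-p+\frac{i(i-1)}2.$$

**Proposition 3** *Assume (D). Let $1\le i\le d-1$, let $\mathcal R$ be a finite nonempty set of powers of two, and let $N\ge R^{i-1}$ for all $R\in\mathcal R$. Then*

$$\Big|\sum_{R\in\mathcal R}I_R\Big|\le C\Big(N|\mathcal R|\,\varepsilon+N^{-i}\max_{R\in\mathcal R}R^{e_i}\Big).$$

*Proof* Put $n:=N|\mathcal R|$ and fix $R\in\mathcal R$. Define the widths

$$w_0:=1/n,\qquad w_l:=R^l/N\quad(1\le l<i),$$

so that $w_0\le\dots\le w_{i-1}\le1$. Let $\Sigma_l$ be the union of the $A_J$ with $J$ independent and $|J|=l$. For $0\le l<i$ set

$$\eta_l:=\min\Big\{1,\Big(\frac{\operatorname{dist}(\cdot,\Sigma_{l+1})}{w_l}-1\Big)_+\Big\},\qquad\beta_l:=\eta_l\prod_{l<l'<i}(1-\eta_{l'}),\qquad\beta:=\prod_{l<i}(1-\eta_l),$$

with $\eta_l:=1$ if $\Sigma_{l+1}=\emptyset$. Then $\beta+\sum_l\beta_l=1$. The Lipschitz constants of $\beta_l$ and $\beta$ are at most $C/w_l$ and $Cn$, respectively.

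To treat $\vartheta_R\beta_lg$, take a partition of unity on $\mathbb R^s$ by tensor products of hat functions supported in cubes of diameter $w_l$. A cube on which $\vartheta_R\beta_l$ does not vanish identically lies in $\{\|\xi\|\le3R\}$ and misses $\Sigma_{l+1}$. On such a cube, Lemma 3 involves only sets with $|J|\le l$. Collecting terms and using the bounded overlap of the cubes, we obtain

$$\vartheta_R\beta_lg=\sum_{|J|\le l}f_{l,J}H_J\quad\text{on }\Xi,$$

with at most $CR^l$ terms, each $f_{l,J}$ being $(R,C/w_l)$-admissible.

For $l\ge1$, (7) bounds the integral of this function against $P-Q$ by $CR^l\varepsilon/w_l=CN\varepsilon$. For $l=0$ only $J=\emptyset$ occurs, and the sum of these terms over $R\in\mathcal R$ lies in $Cn\mathcal F_2(\Xi)$. Altogether, the terms containing some $\beta_l$ contribute at most $Cn\varepsilon$.

It remains to treat $\vartheta_R\beta g$. Its absolute value is at most $Cb_R$, where $b_R:=R\vartheta_R\beta$ is $(R,Cn)$-admissible. With $b:=\sum_{R\in\mathcal R}b_R$, the remaining terms contribute at most

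$$C\int b\,d(P+Q)\le C\int b\,dP+Cn\varepsilon.$$

Inside a unit cube, the set $\{\beta>0\}$ is covered by at most $C$ sets of the form

$$\{\xi:\operatorname{dist}(\xi,A_{J_l})<2w_l\text{ for }0\le l<i\},\qquad\operatorname{codim}A_{J_l}=l+1.$$

We can successively choose orthonormal vectors $u_0,\dots,u_{i-1}$ with $u_l$ normal to $A_{J_l}$. On the displayed set, $\langle u_l,\xi\rangle$ ranges in an interval of length $4w_l$. So $\{\beta>0\}$ has volume at most $C\prod_lw_l$ in each unit cube. Now (D) gives

$$\int b_R\,dP\le CR^{1-p}\prod_{l<i}w_l=C\,\frac{R^{e_i}}{|\mathcal R|N^i}.$$

Summation over $\mathcal R$ finishes the proof. $\square$

For solution sets we use the conditioning function $\Psi_P(\eta):=\eta+\psi_P^{-1}(2\eta)$ of [11,12]. Here $\psi_P(\tau)$ is the infimum of $\int f_0(x,\cdot)\,dP-v(P)$ over all $x\in X$ with $\operatorname{dist}(x,S(P))\ge\tau$, and $\psi_P^{-1}(\eta):=\sup\{\tau\ge0:\psi_P(\tau)\le\eta\}$. The closed unit ball of $\mathbb R^m$ is denoted by $\mathbb B$.

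**Theorem 1** *Assume (B1)–(B3) and (D), let $X$ be compact and $k\ge3d$. Then there is $L>0$ such that*

$$|v(P)-v(Q)|\le L\,\omega_{p,d}(\varepsilon),\qquad\emptyset\ne S(Q)\subseteq S(P)+\Psi_P\big(L\,\omega_{p,d}(\varepsilon)\big)\mathbb B$$

*for all $\varepsilon\in(0,\frac13]$ and all $Q\in\mathcal P_2(\Xi)$ with $\zeta_{2,\mathrm{ph}_k}(P,Q)\le\varepsilon$.*

*Proof* The solution sets are nonempty by [12, Theorem 1]. Put $\Delta:=\sup_{x\in X}|\int f_0(x,\cdot)\,d(P-Q)|$. Then $|v(P)-v(Q)|\le\Delta$, and $\psi_P(\operatorname{dist}(x,S(P)))\le2\Delta$ for $x\in S(Q)$. It suffices to prove $\Delta\le C\omega_{p,d}(\varepsilon)$.

Fix $x\in X$. By Lemma 1(i), $\Phi_0(q(\cdot),t(\cdot))\in C\mathcal F_2(\Xi)$. For any power of two $\bar R$, Proposition 1 gives $(1-\Theta_{\bar R})|g|\le C(1-\Theta_{\bar R})\|\cdot\|$, and $(1-\Theta_{\bar R})\|\cdot\|\in3\mathcal F_2(\Xi)$. Consequently,

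$$\Big|\int f_0(x,\cdot)\,d(P-Q)\Big|\le\Big|\sum_{R\le\bar R}I_R\Big|+C\varepsilon+C\int_{\{\|\xi\|>\bar R\}}\|\xi\|\,P(d\xi).\tag{8}$$

For $0\le i\le d-1$ put

$$D_i:=p-1+\frac{i(i+3)}2,\qquad R_i:=\varepsilon^{-1/D_i}.$$

Then $R_0>\dots>R_{d-1}>1$. For $i\ge1$, the inequality $i/D_i\ge(i-1)/D_{i-1}$ is equivalent to $e_i\le0$. So the index $j$ in (4) maximizes $i/D_i$, and

$$\varepsilon R_i^{\,i}\le\varepsilon^\gamma\qquad(0\le i\le d-1).\tag{9}$$

Let $\bar R$ be the largest power of two not exceeding $R_0$. The last integral in (8) is then at most $CR_0^{1-p}=C\varepsilon$.

By Proposition 2, the shells with $R\le R_{d-1}$ contribute at most $C\varepsilon\log\frac1\varepsilon$ if $d=1$, which settles that case. If $d\ge2$, they contribute at most $C\varepsilon R_{d-1}^{d-1}\le C\varepsilon^\gamma$.

Now let $1\le i\le d-1$ and $R_i<R\le R_{i-1}$. Put $N_i(R):=(R^{e_i}/\varepsilon)^{1/(i+1)}$. Since $e_i+D_{i-1}=i^2-1$ and $e_i+D_i=i(i+1)$, we have

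$$N_i(R)\ge R^{i-1},\qquad N_i(R_{i-1})=R_{i-1}^{\,i-1},\qquad N_i(R_i)=R_i^{\,i}.$$

Proposition 3 with $\mathcal R=\{R\}$ gives

$$|I_R|\le C\varepsilon N_i(R).\tag{10}$$

If $e_i\ne0$, these bounds form a geometric progression. By (9), their sum over $R_i<R\le R_{i-1}$ is at most $C\varepsilon^\gamma$.

If $e_i=0$, then $i=j\ge3$, $p=1+j(j-1)/2$ and $\gamma=j/(j+1)$. Put $N:=(\varepsilon\log\frac1\varepsilon)^{-1/(j+1)}$, and let $\mathcal R$ consist of the $R\in(R_j,R_{j-1}]$ with $R^{j-1}\le N$. Since $|\mathcal R|\le C\log\frac1\varepsilon$, Proposition 3 bounds the contribution of $\mathcal R$ by

$$C\big(N\varepsilon\log\tfrac1\varepsilon+N^{-j}\big)=2C\big(\varepsilon\log\tfrac1\varepsilon\big)^\gamma.$$

The other shells in this range satisfy $N<R^{j-1}\le\varepsilon^{-1/(j+1)}$. There are at most $C(1+\log\log\frac1\varepsilon)$ of them, and by (10) each contributes at most $C\varepsilon^\gamma$. Their total is also at most $C\omega_{p,d}(\varepsilon)$. All constants are independent of $x$, and the theorem follows. $\square$

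## 4 Optimality of the rates

Let $d\ge1$, $r=d$, $s=d+1$, $\Xi=\mathbb R^d\times\mathbb R_+$ and $X=\{0\}$. Let the columns of $W$ be a basis of the lattice of vectors in $\mathbb Z^d$ with even coordinate sum. Consider the pure integer second stage

$$f_0(0,\xi):=\min\Big\{-\xi_s\sum_{l=1}^d(Wy)_l:Wy\le(\xi_1,\dots,\xi_d),\ y\in\mathbb Z^d\Big\}.\tag{11}$$

Conditions (B1)–(B3) hold, the dual vector being $-\xi_s(1,\dots,1)$. With $\chi(t):=(-1)^{\lfloor t\rfloor}$ we have

$$f_0(0,\xi)=-\xi_s\Big(\sum_{l=1}^d\lfloor\xi_l\rfloor-\frac12+\frac12\prod_{l=1}^d\chi(\xi_l)\Big).\tag{12}$$

We need perturbations that correlate with the checkerboard term in (12) but have small integrals against Lipschitz functions on polyhedra. They are provided by the next result, which is proved in the appendix. Put $K_R:=[2R,4R]^s$.

**Proposition 4** *For all $d,k\in\mathbb N$ there is $C>0$ with the following property. Let $\mathcal R$ be a finite nonempty set of powers of two $R\ge2$. Let $N\ge1$ be a power of two with $N\le R^{d-1}$ for all $R\in\mathcal R$. Then there is a signed measure $\mu$ of total mass zero, concentrated on $\bigcup_{R\in\mathcal R}K_R$, such that:*

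*(i) for $R\in\mathcal R$ we have $|\mu|(K_R)\le CN/R$, and on $K_R$ the measure $\mu$ has a density of absolute value at most*

$$C\,|\mathcal R|\,N\,R^{-s-1}\prod_{l=0}^{d-1}\max\{1,NR^{-l}\};$$

*(ii) $|\int_Bf\,d\mu|\le1$ for all $f\in\mathcal F_2(\Xi)$ and $B\in\mathcal B_{\mathrm{ph}_k}(\Xi)$;*

*(iii) $\int f_0(0,\cdot)\,d\mu\le-N|\mathcal R|/C$.*

**Theorem 2** *Consider the model (11), and let $p>2$ and $k\in\mathbb N$. Let $P\in\mathcal P_2(\Xi)$ have a density that is bounded below on $\Xi$ by a positive multiple of $(1+\|\xi\|)^{-s-p}$. Then there is $c_0>0$ such that for every sufficiently small $\varepsilon>0$ some $Q\in\mathcal P_2(\Xi)$ satisfies*

$$\zeta_{2,\mathrm{ph}_k}(P,Q)\le\varepsilon\qquad\text{and}\qquad v(P)-v(Q)\ge c_0\,\omega_{p,d}(\varepsilon).$$

*Proof* Let $j$ be as in (4). We choose $N$ and $\mathcal R$ with $R^{j-1}\le N\le R^j$ for all $R\in\mathcal R$, and put $Q:=P+\varepsilon\mu$. The density bound in Proposition 4(i) becomes $C|\mathcal R|N^{j+1}R^{-e_j}R^{-s-p}$. Hence there is $c_1>0$ such that $Q\in\mathcal P_2(\Xi)$ whenever

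$$\varepsilon\,|\mathcal R|\,N^{j+1}\le c_1R^{e_j}\qquad(R\in\mathcal R).\tag{13}$$

In that case $\zeta_{2,\mathrm{ph}_k}(P,Q)\le\varepsilon$ and $v(P)-v(Q)\ge\varepsilon N|\mathcal R|/C$. Below, $\asymp$ means equality up to positive factors independent of $\varepsilon$.

If $d\ge2$ and $e_j\ne0$, take $\mathcal R=\{R\}$ and $N=R^j$. Then (13) reads $\varepsilon R^{D_j}\le c_1$. The largest such power of two gives $\varepsilon N\asymp\varepsilon^\gamma$.

If $d\ge2$ and $e_j=0$, let $\mathcal R$ consist of all powers of two in $[N^{1/j},N^{1/(j-1)}]$. Then $|\mathcal R|\asymp\log N$ for large $N$, and (13) permits $N\asymp(\varepsilon\log\frac1\varepsilon)^{-1/(j+1)}$. This gives $\varepsilon N|\mathcal R|\asymp(\varepsilon\log\frac1\varepsilon)^{j/(j+1)}$.

If $d=1$, take $N=1$ and $\mathcal R=\{2,4,\dots,2^n\}$. Then (13) follows from $\varepsilon n2^{n(p-1)}\le c_1$, which permits $n\asymp\log\frac1\varepsilon$. $\square$

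Theorems 1 and 2 apply simultaneously to every density comparable to $(1+\|\xi\|)^{-s-p}$ on $\Xi$. In particular, we obtain the following.

**Corollary 1** *In the model (11), let $P$ be a nondegenerate multivariate Student distribution with $p>2$ degrees of freedom, conditioned on $\xi_s\ge0$. Then, for every $k\ge3d$ and as $\varepsilon\searrow0$,*

$$\sup\big\{|v(P)-v(Q)|:Q\in\mathcal P_2(\Xi),\ \zeta_{2,\mathrm{ph}_k}(P,Q)\le\varepsilon\big\}\asymp\omega_{p,d}(\varepsilon).$$

*Remark 1* Condition (D) cannot be weakened to absolute continuity together with $P(\|\xi\|>R)=O(R^{-p})$. Let $d\ge2$, and let $\mu^R$ be the measure of Proposition 4 for $\mathcal R=\{R\}$ and $N=R^{d-1}$. The distribution

$$P:=(2^p-1)\sum_{R=2,4,\dots}R^{-p}\,\frac{|\mu^R|}{|\mu^R|(\Xi)}$$

has both properties. By Proposition 4(i), $P+\varepsilon\mu^R$ is a probability measure for some $R\asymp\varepsilon^{-1/(p+d-2)}$. This perturbation changes the optimal value by at least a multiple of $\varepsilon^{(p-1)/(p+d-2)}$, and the exponent tends to zero as $d\to\infty$.

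*Remark 2* Lipschitz stability can fail even for normal data. Let $P$ be a nondegenerate normal distribution conditioned on $\xi_s\ge0$, and let $d\ge2$ and $k\ge3d$. Then the supremum in Corollary 1 has the exact order $\varepsilon(\log\frac1\varepsilon)^{(d-1)/2}$. The upper bound follows from (8) and Proposition 2, with $\bar R$ a large multiple of $(\log\frac1\varepsilon)^{1/2}$. For the lower bound, the density of $\mu^R$ is bounded by a polynomial in $R$, while that of $P$ is at least $e^{-CR^2}$ on $K_R$. Thus $P+\varepsilon\mu^R\ge0$ when $R$ is a small multiple of $(\log\frac1\varepsilon)^{1/2}$.

The lower bounds concern optimal values in the worst case over models. Special recourse structures may allow better rates, and we do not claim that the estimate for solution sets is sharp.

## A Proof of Proposition 4

We use the convention $\hat f(\theta)=\int f(y)e^{-2\pi\mathrm i\langle\theta,y\rangle}dy$. In this appendix $\pi$ is the circle constant. We begin with an estimate for smoothed indicators of polytopes. It rests on the classical expansion of their Fourier transforms along chains of faces, for which see [6].

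**Lemma 4** *Let $\hat\Gamma\in C_c^\infty(\mathbb R^s)$, and let $B$ be an $s$-dimensional polytope with at most $k'$ facets. For a nonempty face $F$, let $\theta_F$ be the orthogonal projection of $\theta$ onto the linear space parallel to $F$. Call $F$ critical if $\|\theta_F\|<1/8$ for some $\theta\in\operatorname{supp}\hat\Gamma$. Then*

$$|(\mathbb 1_B*\Gamma)(y)|\le C\sum_{F\text{ critical}}\big(1+\operatorname{dist}(y,\operatorname{aff}F)\big)^{-s-1},$$

*where $C$ depends only on $\Gamma$, $s$ and $k'$.*

*Proof* Let $\sigma_F$ be the Lebesgue measure of dimension $\dim F$ on $F$. If $F$ is not critical, the divergence theorem in $\operatorname{aff}F$ gives, near $\operatorname{supp}\hat\Gamma$,

$$\hat\sigma_F(\theta)=\sum_{F'}\frac{\langle\theta,\mathbf n_{F,F'}\rangle}{-2\pi\mathrm i\,\|\theta_F\|^2}\,\hat\sigma_{F'}(\theta).$$

Here $F'$ runs through the facets of $F$, with outer unit normals $\mathbf n_{F,F'}$. On $\operatorname{supp}\hat\Gamma$, each derivative of these multipliers is bounded independently of $B$.

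Start from $F=B$ and iterate until a critical face is reached. The process ends because vertices are critical. It represents $\mathbb 1_B*\Gamma$ as a sum of at most $C$ terms $\sigma_F*\Gamma'$ with $F$ critical. The functions $\hat\Gamma'$ are supported in $\operatorname{supp}\hat\Gamma$ and have uniformly bounded derivatives of each order. Hence $|\Gamma'(y)|\le C(1+\|y\|)^{-2s-2}$, and integration over $\operatorname{aff}F$ proves the lemma. $\square$

From now on constants depend only on $d$ and $k$.

**The measures.** For $n\in\mathbb N$ let $F_n(t):=\sum_{|l|<n}(1-|l|/n)e^{2\pi\mathrm ilt}$ be the Fejér kernel. It has period $1$ and mean $1$, and $0\le F_n\le n$. Put

$$\kappa_n(t):=F_n(t)\sin((4n+1)\pi t)=\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)\sin((4n+1+2l)\pi t).$$

Then $\kappa_n(t+1)=-\kappa_n(t)$, and the frequencies of $\kappa_n$ have absolute values in $[n,3n]$. For odd $l>0$ the mean of $\chi(t)\sin(l\pi t)$ is $2/(\pi l)$. So the mean of $\chi\kappa_n$ is at least $1/(3\pi)$.

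Fix $R\in\mathcal R$, and let $\delta:=1/(3000s)$. Define

$$\bar n_l:=\max\{1,NR^{1-l}\}\ \ (1\le l\le d),\qquad n_1:=N|\mathcal R|/\delta,\qquad n_l:=\bar n_l\ \ (2\le l\le d).$$

These are integers with $n_1\ge\dots\ge n_d$, $\bar n_1=N$, $\bar n_d=1$ and $\bar n_l\le R\bar n_{l+1}$. Set

$$\kappa(\xi):=\prod_{l=1}^d\kappa_{n_l}(\xi_l),\qquad\varphi(\xi):=\prod_{l=1}^s\Big(1-\frac{|\xi_l-3R|}R\Big)_+,\qquad\mu_R(d\xi):=R^{-s}\varphi(\xi)\kappa(\xi)\,d\xi.$$

Under the probability density $R^{-s}\varphi$ the coordinates are independent. Each is a sum $t'+t''$ of two independent uniform variables on $[R,2R]$. Since $R$ is even, the expectation of a $2$-periodic function of $t'+t''$ equals its mean, even conditionally on $t'$ or on $t''$. Hence $\mu_R(\Xi)=0$ and $|\mu_R|(\Xi)\le1$.

For the same reason, $\xi_l\kappa_{n_l}(\xi_l)$ and $(\xi_l-\lfloor\xi_l\rfloor)\kappa_{n_l}(\xi_l)$ have expectation zero. So only the product term in (12) contributes, and

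$$\int f_0(0,\cdot)\,d\mu_R\le-\tfrac32(3\pi)^{-d}R.\tag{14}$$

The density of $\mu_R$ is bounded by $R^{-s}\prod_ln_l$. Thus any fixed positive multiple of $\sum_{R\in\mathcal R}(N/R)\mu_R$ satisfies (i) and (iii).

To prove (ii), fix $f\in\mathcal F_2(\Xi)$ and $B\in\mathcal B_{\mathrm{ph}_k}(\Xi)$. Intersecting $B$ with one cube in $\Xi$ that contains all $K_R$, we may assume that $B$ is a polytope with at most $k+2s$ facets. We may also assume $\dim B=s$. For a face $F$ of $B$, let $\xi^F$ be the point of $\operatorname{aff}F$ nearest to the origin. Let $\mathcal E$ be the set of powers of two $R$ such that

$$R/2<\|\xi^F\|<6\sqrt s\,R$$

for some face $F$. Then $|\mathcal E|\le C$. We shall prove

$$\frac NR\Big|\int_Bf\,d\mu_R\Big|\le C\Big(\frac1{|\mathcal R|}+\mathbb 1_{\mathcal E}(R)+\frac1R\Big).\tag{15}$$

The sum of the right-hand sides over $R\in\mathcal R$ is bounded by a constant. So (15) yields (ii) after normalization.

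**Splitting the test function.** Extend $\tilde f:=\varphi f$ by zero outside $K_R$. It is bounded by $CR^2$ and has Lipschitz constant $CR$. Fix a Schwartz function $\phi$ with integral $1$ and $\operatorname{supp}\hat\phi\subseteq[-1,1]^s$. For $1\le i\le d$ let $\tilde f_i$ be the convolution of $\tilde f$ with $(\delta n_i)^s\phi(\delta n_i\,\cdot)$. Then $\tilde f=\sum_{i=0}^df^{(i)}$, where

$$f^{(0)}:=\tilde f-\tilde f_1,\qquad f^{(i)}:=\tilde f_i-\tilde f_{i+1}\quad(1\le i<d),\qquad f^{(d)}:=\tilde f_d.$$

From $|\tilde f-\tilde f_i|\le CR/n_i$, $\bar n_i\le R\bar n_{i+1}$ and $\bar n_d=1$ we obtain

$$|f^{(0)}|\le\frac{CR}{N|\mathcal R|},\qquad|f^{(i)}|\le\frac{CR^2}{\bar n_i}\quad(1\le i\le d).\tag{16}$$

Let $M(d\xi):=R^{-s}\prod_{l\le d}F_{n_l}(\xi_l)\,d\xi$ and $K':=[R,5R]^s$. The measure $M$ dominates $R^{-s}|\kappa|\,d\xi$ and gives mass $R^{-s}$ to each cube $z+[0,1]^s$. Outside $K'$ we have $|f^{(i)}(\xi)|\le CR^2\operatorname{dist}(\xi,K_R)^{-s-1}$, by the decay of $\phi$. Therefore

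$$\int_{\mathbb R^s\setminus K'}|f^{(i)}|\,dM\le CR^{1-s}\le C/N\qquad(0\le i\le d).\tag{17}$$

By (16) and (17), the contribution of $f^{(0)}$ satisfies the bound in (15).

**The terms with $i\ge1$.** Put $n_s:=0$, and let $\Lambda$ be the diagonal matrix with entries

$$\lambda_l:=n_l\quad(l\le i),\qquad\lambda_l:=n_l+\delta n_i\quad(l>i).$$

All entries are at least $\delta$, and $\lambda_l\le2\delta n_1$ for $l\ge2$. The Fourier transform of $f^{(i)}$ is supported in $[-\delta n_i,\delta n_i]^s$. Hence that of $(f^{(i)}\kappa)\circ\Lambda^{-1}$ is supported in

$$\Omega_i:=\{\theta:\|\theta\|_\infty\le4,\ |\theta_l|\ge\tfrac12\text{ for }l\le i\}.$$

Fix an even smooth function $\hat\Gamma$ that equals $1$ on $\Omega_i$ and is supported in $\{\theta:\|\theta\|_\infty\le5,\ |\theta_l|\ge\frac14\text{ for }l\le i\}$. Convolution with $\Gamma$ reproduces $(f^{(i)}\kappa)\circ\Lambda^{-1}$, so

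$$\int_Bf^{(i)}\kappa\,d\xi=\int_{\mathbb R^s}f^{(i)}(\xi)\kappa(\xi)\,(\mathbb 1_{\Lambda B}*\Gamma)(\Lambda\xi)\,d\xi.$$

Apply Lemma 4 to $\Lambda B$, and put $\Delta_F(\xi):=\operatorname{dist}(\Lambda\xi,\Lambda\operatorname{aff}F)$. With (16) and (17) we get

$$R^{-s}\Big|\int_Bf^{(i)}\kappa\,d\xi\Big|\le\frac CN+\frac{CR^2}{\bar n_i}\sum_F\int_{K'}(1+\Delta_F)^{-s-1}dM,\tag{18}$$

where $F$ runs through the at most $C$ faces of $B$ for which $\Lambda F$ is critical.

For such a face, choose $\theta\in\operatorname{supp}\hat\Gamma$ with $\|\theta_{\Lambda F}\|<1/8$. The vector $a:=\Lambda(\theta-\theta_{\Lambda F})$ is normal to $F$ and satisfies

$$|a_l|\ge n_l/8\ \ (l\le i),\qquad|a_l|\le6\lambda_l\ \ (l\le s),\qquad\Delta_F(\xi)\ge\frac{|\langle a,\xi-\xi^F\rangle|}{6\sqrt s}.\tag{19}$$

Suppose first that $R\notin\mathcal E$, and let $\xi\in K'$. If $\|\xi^F\|\ge6\sqrt sR$, then $\Delta_F(\xi)\ge\delta\operatorname{dist}(\xi,\operatorname{aff}F)\ge\delta R$. If $\|\xi^F\|\le R/2$, then the first coordinate dominates:

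$$|\langle a,\xi-\xi^F\rangle|\ge\frac{n_1}8\cdot\frac R2-s\cdot12\delta n_1\cdot6R\ge\frac{n_1R}{32}.$$

In both cases $\Delta_F\ge R/C$ on $K'$. The right-hand side of (18) is then at most $C/N+CR^{1-s}\le C/N$.

For arbitrary $R\in\mathcal R$, we estimate the $M$-measure of a slab $\{\xi\in K':|\langle a,\xi\rangle-b|\le1\}$, $b\in\mathbb R$. Write $\xi=z+y$ with $z\in\{R,\dots,5R-1\}^s$ and $y\in[0,1)^s$. The density of $M$ depends only on $y$. Fix $y$ and $z_{i+1},\dots,z_s$. By (19), once $z_1,\dots,z_{l-1}$ are chosen, the slab condition leaves at most $C(1+Rn_{l+1}/n_l)$ values for $z_l$ if $l<i$. It leaves at most $C$ values if $l=i$. Since $1+Rn_{l+1}/n_l\le2R\bar n_{l+1}/\bar n_l$, the slab has measure at most

$$CR^{-i}\prod_{l<i}\frac{R\bar n_{l+1}}{\bar n_l}=\frac{C\bar n_i}{RN}.$$

Summing over parallel slabs and using the last inequality in (19), we obtain the same bound for each integral on the right of (18). So the right-hand side of (18) is at most $CR/N$ for every $R\in\mathcal R$, and at most $C/N$ for $R\notin\mathcal E$. This proves (15) and Proposition 4. $\square$
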